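# Stationarity of Softplus Negative Binomial INGARCH Models Is Undecidable at a Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit sufficient conditions are known for stationarity of the softplus negative binomial INGARCH (sp NB-INGARCH) model of first order. This study shows that they cannot be improved to a checkable necessary and sufficient condition for all orders. There is a fixed, very large order $p$ such that, for every dispersion parameter, softplus scale and intercept, no algorithm decides from rational coefficients whether the univariate sp NB-INGARCH$(p,0)$ model has a strictly stationary solution. This remains true when all but seven coefficients are fixed and the model is known to be either geometrically ergodic or transient. Negative binomial noise does not vanish relative to large counts, so the construction does not simulate a computation. It ensures instead that the noise can end a large excursion exactly when a given probabilistic automaton accepts some word.

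## 1. Introduction

Time series of counts are often overdispersed and sometimes negatively autocorrelated. The negative binomial INGARCH model of Zhu (2011) accounts for the first feature, and the softplus link of Weiß et al. (2022) for the second. Andrews and Balakrishna (2025) studied the model of order $(p,q)$ that combines them. For $p=q=1$ they obtained a stationary solution with finite mean when $\max\{0,\alpha_1\}+\max\{0,\beta_1\}<1$ and $|\beta_1|<1$. This condition ignores the stabilizing effect of negative coefficients, and it is natural to ask for the exact condition at every order.

Sharp conditions are known for related models of low order. Costa et al. (2023) classified the rectified Poisson autoregression of order two, apart from boundary cases, and Costa et al. (2024) gave partial results at order three. Lu and Zhu (2026) found the necessary and sufficient condition for softplus models of order $(1,1)$ with $|\beta_1|<1$ and conditional variance proportional to the mean.

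In the other direction, stability is undecidable for saturated linear systems (Blondel et al., 2001) and for constrained random walks (Gamarnik, 2002). Closest to our subject, Baeumer and Kresin (2026) proved that stationarity of signed ReLU Hawkes processes is undecidable, by encoding a program in the interaction matrix. These systems have many interacting coordinates, and they can behave deterministically, either exactly or in a fluid limit.

The sp NB-INGARCH$(p,0)$ model has neither resource. It is a single series with one rule for all times. Moreover, each large count is roughly its conditional mean multiplied by an independent gamma variable, whose support is the whole half-line. Noise of full support is known to destroy much of the computing power of recurrent networks (Maass and Sontag, 1999), so one might expect a tractable criterion here.

In this paper we show that no such criterion exists. To our knowledge, this is the first undecidability result for a univariate count autoregression whose noise persists at large scales. Two ingredients come from earlier work. The undecidable problem is due to Rote (2025). The principle that a random system eventually finds an annihilating sequence, if there is one, was used by Tsitsiklis and Blondel (1997) for Lyapunov exponents of matrix products. Our contribution is a scalar recursion in which no realization of the noise can produce a false annihilation.

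## 2. A softplus negative binomial INGARCH model

### 2.1. The model

For $c>0$, the softplus function $sp(x)=c\ln(1+e^{x/c})$ satisfies $x^+<sp(x)\le x^++c\ln 2$.

**Definition 2.1.** Let $n>0$ and $\alpha_0,\dots,\alpha_p\in\mathbb R$. In the *sp NB-INGARCH$(p,0)$ model*, $X_t$ given the past $\mathscr F_{t-1}$ is negative binomial with mean
$$\lambda_t=sp(\alpha_0+Z_t),\qquad Z_t=\sum_{i=1}^p\alpha_iX_{t-i},$$
and variance $\lambda_t+\lambda_t^2/n$.

Equivalently, $X_t$ is conditionally Poisson with mean $G_t\lambda_t$, where the $G_t$ are independent gamma variables with shape $n$ and mean $1$. The vector $\mathbf X_t=(X_t,\dots,X_{t-p+1})$ is a Markov chain on $\mathbb N_0^p$ whose $p$-step transition probabilities are all positive. A strictly stationary solution therefore exists exactly when this chain is positive recurrent.

### 2.2. Undecidability of stationarity

Let $P_1,\dots,P_6$ be the fixed doubly stochastic $7\times7$ matrices of Result A.1 in the Appendix. A probability vector $\pi\in\mathbb R^7$ is *accepted* if the first coordinate of $P_{a_k}\cdots P_{a_1}\pi$ exceeds $1/7$ for some word $a_1\dots a_k$ with $k\ge0$.

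**Theorem 2.1.** *There is an integer $p$ with the following property. For every $n_0>0$ there is a rational affine map $\pi\mapsto\alpha(\pi)=(\alpha_1,\dots,\alpha_p)$, with only seven non-constant coordinates, such that for all $n\ge n_0$, $c>0$, $\alpha_0\in\mathbb R$ and all probability vectors $\pi$:*

*(i) if $\pi$ is accepted, the chain is geometrically ergodic, and its stationary solution has $E[X_t^\theta]<\infty$ for some $\theta>0$;*

*(ii) if $\pi$ is not accepted, the chain is transient.*

*Proof.* Section 3 defines $p$ and weights $\omega_1,\dots,\omega_p$. Seven of them are rational affine functions of $\pi$, and the others are rational constants. Put $\alpha_i=\Lambda^i\omega_i$, with the integer $\Lambda=\Lambda(n_0)$ of Lemma 5.2. Parts (i) and (ii) are then Lemmas 5.1 and 5.2. ∎

**Theorem 2.2.** *For this $p$ and any fixed $n>0$, $c>0$ and $\alpha_0$, no algorithm decides, given $(\alpha_1,\dots,\alpha_p)\in\mathbb Q^p$, whether the model has a strictly stationary solution. This holds even for inputs restricted to an arbitrarily small neighbourhood of one fixed vector.*

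*Proof.* Take $n_0=n$. By Theorem 2.1, such an algorithm would decide acceptance, contrary to Result A.1. Since the matrices are doubly stochastic, replacing $\pi$ by $\mathbf 1/7+\epsilon(\pi-\mathbf 1/7)$ with $0<\epsilon\le1$ does not affect acceptance. This gives the last claim, with the vector $\alpha(\mathbf 1/7)$. ∎

In particular, no finite Boolean combination of polynomial inequalities with rational coefficients describes the stationarity region. We now construct the weights.

## 3. Construction of the coefficients

Large counts will come in bursts about $M$ time steps apart. A generic burst can sustain at most $K-1$ well separated spikes. It can sustain $K$ spikes only at special positions, which record the states of the automaton. The magnitudes of the spikes are arbitrary, but all of them can occur only if a linear system of inequalities is solvable. The last state leads to extinction, and the system for reaching it is solvable exactly for accepted words.

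### 3.1. States and lanes

Consider the directed graph with vertices $o_0,\dots,o_5$ and $(a,e)$, where $1\le a\le6$ and $e\in\{0,1\}$, and with edges
$$o_0\to o_1\to o_2\to o_3\to o_4\to o_5,\qquad o_2\to(a,1),\qquad (a,e)\to(a',1-e),\qquad (a,e)\to o_3 .$$
Its edges are called *states*. A state $\sigma$ *precedes* $\tau$ if the head of $\sigma$ is the tail of $\tau$. The states are named as follows.

- The *start* state is $o_0o_1$.
- The *working* states are the *first* state $o_1o_2$, which has parity $0$, and the edges with head $(a,e)$, which have letter $a$ and parity $e$.
- The *test* states are the edges with head $o_3$.
- The *buffer* state is $o_3o_4$, and the *final* state is $o_4o_5$.

There are $K=16$ *lanes*, numbered $0,\dots,15$. In a working state, lanes $2,\dots,8$ are *active* if the parity is $0$, and lanes $9,\dots,15$ are active if it is $1$. Other states have no active lanes. As indices of vectors and matrices, the active lanes are renumbered $1,\dots,7$.

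Each lane $i\ge2$ has a *point* $\phi_{\sigma,i}$ for every state $\sigma$, and one further *rescue point*. Assign distinct powers of two to all these points, increasing through the following classes: rescue, active, final, buffer, test, inactive points of working states, start. Let $\Delta$ be the largest power used, and put
$$d=10\Delta,\qquad\rho=100\Delta,\qquad b_0=b_1=0,\qquad b_i=10\cdot3^i\rho\quad(i\ge2).$$
A point of lane $i$ is the integer $b_i$ plus its power of two. Define:

| Lane | Targets | Sources | Carrier of state $\sigma$ |
|---|---|---|---|
| $0$ | $0$ | $0,\ \rho$ | $\rho$ for the start state, otherwise $0$ |
| $1$ | $2\rho$ | $2\rho$ | $2\rho$ |
| $i\ge2$ | its points $\phi$ | all $\phi$ and $\phi+d$ | $\phi_{\sigma,i}+d$ if $i$ is active, otherwise $\phi_{\sigma,i}$ |

The *rescue targets* are $0$, $2\rho$ and the rescue points. A target $t$ and a source $s$ in different lanes are *linked* in two cases:

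- $t$ is a rescue target, and $s$ is neither $\phi$ nor $\phi+d$ for a point $\phi$ of the final state;
- $t=\phi_{\tau,i}$, and $s$ is a carrier of a state preceding $\tau$.

An integer is *mild* if it equals $t-s$ for a linked pair. The following facts are immediate from the construction.

**(P1)** The mild integers between lanes $0$ and $1$ are $\rho$, $2\rho$ and $-2\rho$. The sources of lane $i\ge2$ lie in $(b_i,b_i+\rho/9)$.

**(P2)** The numbers $b_i-b_j$, for distinct $i,j\ge1$, are distinct nonzero multiples of $90\rho$. Nonzero differences of powers of two are also distinct. Hence the difference of two sources in different lanes, not both in lanes $0,1$, determines the two underlying points and the net multiple of $d$. Here $0,\rho,2\rho$ count as points.

**(P3)** Let $\sigma$ precede $\tau$, and let $\psi$ be the carrier of $\sigma$ in lane $i\ge2$. Then $\phi_{\tau,i}-\psi\in[-\rho,0]$. If $i$ is active in $\sigma$, then $\phi_{\tau,i}-\phi_{\sigma,i}\in(0,\rho)$. If $i$ is active in $\tau$, then $\phi_{\tau,i}+d-\psi\in(0,\rho)$.

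**Lemma 3.1.** *(a) Let $s_j$ be a source of lane $j$, for each $j$. If $|t-s_i|\le2\rho$ and $t-s_j$ is mild for all $j\ne i$, then $t$ is a target of lane $i$ linked to these $s_j$.*

*(b) Let $t_i$ be a target of lane $i$, for each $i$. If $s\in[t_j,t_j+\rho]$ and $t_i-s$ is mild for all $i\ne j$, then $s$ is a source of lane $j$ linked to these $t_i$.*

*Proof.* (a) Choose $j\ge2$ with $j\neq i$. By (P1) and (P2), mildness of $t-s_j$ puts $t$ within $\rho/9$ of a target of lane $i$, or of lane $0$ or $1$ when $i\le1$. If $i\ge2$, mildness of $t-2\rho$ makes $t$ congruent modulo $\rho$ to a point of lane $i$, and so equal to it. If $i\le1$, then $t-s_{1-i}\in\{\rho,2\rho,-2\rho\}$, which forces $t=2\rho i$. The links follow from (P2).

(b) For $j\ge2$, argue in the same way, using a lane $i\ge2$ and then the target $0$. For $j\le1$, use (P1). ∎

### 3.2. The weights

Put $W=b_{15}+\rho$, $R=10W$, $M=100R$ and $p=M+10R$. Define the rational constants
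$$A=K-\tfrac32,\quad B=2K,\quad \xi=\frac1{4K},\quad\kappa=\frac1{16K^2\rho},\quad\eta=\frac\kappa K,\quad w=\frac{A-\kappa}{K-1},\quad h=\frac{\eta^2}{50K^2R}.$$
They satisfy
$$A-(K-1)w=\kappa,\qquad 1-w>\frac1{2K},\qquad A-(K-2)(1+\xi)\ge\frac14. \tag{3.1}$$
Further, let $\zeta=w/(A+w)$, $K_*=K-2+2w+\kappa$, $v=1-K_*\kappa$ and
$$\Theta=\frac{7+\xi\kappa^2}{h\kappa^2},\qquad\delta=\frac{\kappa v}{\zeta\Theta},\qquad\gamma=\frac{\kappa v-\frac67\xi\kappa^2}{\zeta},\qquad f_i=\frac1\zeta\left(\frac{1+\xi\kappa^2\pi_i}{v}-1\right).$$
Since $1/\zeta<K+1$ and $K_*<K$, the numbers $\delta$, $\gamma$ and $f_i$ lie in $(0,\xi]$.

Define $S:\mathbb Z\to\mathbb R$ in two steps. First put
$$S(k)=\begin{cases}A,&-\rho\le k\le0,\\ -w,&k\text{ mild},\\ -1,&\text{other }k\in[-R-\rho,R],\\ -B,&\text{otherwise.}\end{cases}$$
Then lower the following values, each at most once by (P2).

1. If $\sigma$ precedes $\tau$, both are working, and $\tau$ has letter $a$, lower $S(\phi_{\tau,i}+d-\phi_{\sigma,j})$ by $\xi(P_a)_{ij}$, for $i$ active in $\tau$ and $j$ active in $\sigma$.
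2. If $\tau$ is the first state, lower $S(\phi_{\tau,i}+d-\rho)$ by $f_i$, for $i$ active in $\tau$.
3. If $\tau$ is a test state, fix a lane $i_\tau\ge2$ that is inactive in its predecessors. Lower $S(\phi_{\tau,i_\tau})$ by $\gamma$. For each predecessor $\sigma$ and each of its active lanes $j$ except the first, lower $S(\phi_{\tau,i_\tau}-\phi_{\sigma,j})$ by $\xi$.

Let $\mathcal W$ be the set of positive differences between sources in different lanes, the source $\rho$ being excluded. Then $\mathcal W\subset[2\rho,W]$. For $1\le i\le p$, set
$$\omega_d=h,\qquad\omega_{2\rho}=-\delta,\qquad\omega_i=0\ \ (i\in\mathcal W\setminus\{2\rho\}),\qquad\omega_i=S(i-M)\ \text{ otherwise}.$$
The positive weights sit at the lags $d$ and $M-\rho,\dots,M$. No weight beyond lag $W$ vanishes, and $|\omega_i|\le B$. Only the seven weights in item 2 depend on $\pi$.

In the next section we determine which sequences the noise can produce with these weights.

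## 4. Paths of the large-count dynamics

For $Y:\mathbb Z\to[0,\infty)$, write $L_t=\sum_i\omega_iY_{t-i}$. The times $t$ with $Y_t>0$ are called *sites*, and the *mass* of a set is the sum of $Y$ over it.

**Definition 4.1.** A *path* is a finitely supported $Y\neq0$ such that no other site lies within $M/2$ of the first site, and $L_t>0$ at every site except the first. It is *terminating* if $L_t<0$ for $T<t\le T+p$, where $T$ is its last site.

### 4.1. The structure of bursts

Integers are *separated* if their mutual distances exceed $\rho$. For a probability vector $x$ with finite support $\mathcal S\subset\mathbb Z$, write $\ell(t)=\sum_sS(t-s)x_s$.

**Lemma 4.1.** *Assume that either $\mathcal S$ has no $K$ separated elements, or $\mathcal S-z_0$ consists of sources. Suppose that $\ell>-\eta$ at separated integers $t_0<\dots<t_{K-1}$. Then there are $z\in\mathbb Z$ and $s_j\in\mathcal S$, with $s_j-z$ a source of lane $j$, such that:*

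*(a) if $\ell(z+u)>-\eta$ and $u\ne\rho$, then $u$ is a target of some lane $i$, linked to $s_j-z$ for all $j\ne i$;*

*(b) if $s_0=z$, then $\mathcal S$ has $K$ separated elements and $z=z_0$.*

*Proof.* Let $m(t)$ be the $x$-mass of $I(t)=[t,t+\rho]$. Let $\bar m(t)$ be the mass of those $s\notin I(t)$ for which $t-s$ is not mild. By (3.1),
$$\ell(t)\le(Kw+\kappa)m(t)-w-\bar m(t)/(2K).$$
Suppose $\ell(t)>-\eta$. Then $m(t)>(w-\eta)/(Kw+\kappa)>1/(K+1)$, so $I(t)$ meets one of the $K$ disjoint intervals $I(t_i)$. If it meets only $I(t_i)$, then $m(t)\le1-\sum_{j\ne i}m(t_j)$, and hence
$$\bar m(t)<2K(\kappa+K\eta)=4K\kappa.$$
Let $s_j$ be a heaviest element of $I(t_j)$. Its mass exceeds $1/((K+1)(\rho+1))>4K\kappa$. Therefore
$$\ell(t)>-\eta\text{ and }I(t)\text{ meets only }I(t_i)\quad\Longrightarrow\quad t-s_j\text{ is mild for all }j\ne i. \tag{4.1}$$
In particular, $t_i-s_j$ is mild whenever $i\ne j$.

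If the $s_j$ are separated, take $z=z_0$. The sources $s_j-z$ are then $0$, $2\rho$ and one source in each remaining lane.

Otherwise $s_{i+1}-s_i\le\rho$ for some $i$. Then $t_{i+1}-s_i\in(0,\rho]$, so (P1) gives $t_{i+1}=s_{i+1}=s_i+\rho$, and next $t_i-s_{i+1}=-2\rho$. By (P1) and (P2), no two negative mild integers differ by $\rho$. Applied to $t_0-s_i$ and $t_0-s_{i+1}$, this shows that only $i=0$ is possible.

In this case put $z=t_0$, so that $s_0=z+\rho$ and $t_1=s_1=z+2\rho$. For $k\ge2$, the negative mild integers $t_0-s_k$ and $t_1-s_k$ differ by $2\rho$. They must therefore come from the targets $0$ and $2\rho$, so $s_k-z$ is a source in a lane $\ge2$. Since $s_2,\dots,s_{K-1}$ are separated, that lane is $k$. The two cases together give (b).

By Lemma 3.1(a), $t_i-z$ is a target of lane $i$. Hence $I(t)$ meets two of the intervals $I(t_i)$ only for $t=z+\rho$. Now (4.1) and Lemma 3.1(a) give (a). ∎

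Cut the sites of a path into *bursts* at every gap longer than $M/2$. Put $\varepsilon=4Kh/\eta$, so that $3RB\varepsilon<\eta/2$. The *core* of a burst consists of the sites where $Y$ exceeds $\varepsilon$ times its maximum on the burst. A burst is *full* if its core has $K$ separated elements.

**Lemma 4.2.** *Consider a burst with last site $T$ and core mass $\mu$, and let $\ell$ be formed from its normalized core.*

*(i) The core lies in $[T-2R,T]$ and has diameter at most $R+\rho$. The rest of the burst has mass at most $3R\varepsilon\mu$.*

*(ii) For $T+M/2<t\le T+M+8R$, the contribution to $L_t$ of all sites up to $T$ is within $\eta\mu/2$ of $\mu\ell(t-M)$. The next burst, if any, starts in $[T+M-3R,T+M]$.*

*(iii) If the next burst is full, Lemma 4.1 applies to $\ell$. Call $z+M$ the origin of that burst, and measure its positions from there. Then $0$ and $2\rho$ are sites, and its core consists of sources. Each of its sites is $u$ or $u+d$ for a site $u$ with $\ell(z+u)>-\eta$.*

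*Proof.* The first burst is a single site, so it satisfies (i) and is not full. Assume (i) for a given burst, and all three statements for the earlier ones. We prove (ii) and (iii), together with (i) for the next burst.

At the times in (ii), earlier bursts lie beyond lag $p$, and the whole core lies at lags in $(W,p]$. Thus (i) gives the estimate. For $t<T+M-3R$ we have $\ell(t-M)\le-w$. For $t>T+M$, no site up to $T$ has a positive weight. This proves (ii).

*Step 1: two inequalities.* For a site $t$ of the next burst, let $\Sigma_t$ be the mass of the earlier sites $s$ of that burst with $t-s\notin\mathcal W\cup\{d\}$. We claim that
$$\Sigma_t<\begin{cases}hY_{t-d}+\mu\ell(t-M)+\eta\mu/2,&t\le T+M+8R,\\ hY_{t-d},&t>T+M+8R.\end{cases} \tag{4.2}$$
The first line follows from $L_t>0$ and (ii).

We prove the second by induction on $t$. Write $\Sigma_t=\Sigma'+\Sigma''$, where $\Sigma''$ comes from lags of at least $M-2R$. Since $0<L_t\le hY_{t-d}-B\Sigma'+A\Sigma''$, it suffices to show that $\Sigma''\le h\Sigma'$.

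If $\Sigma''>0$, the site $t'$ preceding $t$ satisfies $t'\ge t-M/2\ge T+M+45R$. By induction we may step back from $t'$ through sites at spacing $d$, until we reach a site $t''\in[t'-W-d,t'-W)$. Then $\Sigma''\le\Sigma_{t''}<hY_{t''-d}\le h\Sigma'$, as required.

*Step 2: long and short sites.* Call a site $s$ *large* if $hY_s\ge\eta\mu/2$, that is, if $\varepsilon Y_s\ge2K\mu$. Call a site $t$ of the next burst *long* if $t\le T+M+8R$ and $t-d$ is not large, and *short* otherwise. By (4.2),
$$t\text{ long}:\quad \ell(t-M)>-\eta,\ \ \Sigma_t<K\mu;\qquad\qquad t\text{ short}:\quad \Sigma_t<\varepsilon Y_{t-d}. \tag{4.3}$$
Stepping back by $d$ from a short site leads through sites to a first long site, its *root*. A long site is its own root. Long sites are at most $T+M$, so the root of a short site is large.

*Step 3: proof of (i) for the next burst.* If $t'-t>R+\rho$, then $S(t-s)+S(t'-s)\le-1$ for every $s$. The long sites therefore have diameter at most $R+\rho$. This gives (i) when there are no short sites.

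Otherwise, let $t^*$ be the last short site. By (4.3), the sites before $t^*-W$ have total mass below $\varepsilon Y_{t^*-d}$. If a site follows $t^*$, it is long, so $t^*-d$ is large and lies at a lag in $\mathcal W$ from it. Thus the burst ends by time $t^*+W$, and (i) follows.

*Step 4: separated core sites have separated roots.* By (4.3), a site followed at distance $2d$ by a short site is not in the core. Separated core sites thus have distinct roots $u<u'$.

Suppose $u'-u\le\rho$. Since $u'$ is long, $u$ is not large, so $u$ is itself the first of the two core sites. The second is then not $u'$, so $u'+d$ is short. But $u'+d-u\notin\mathcal W\cup\{d\}$, and (4.3) excludes $u$ from the core. This is a contradiction.

*Step 5: proof of (iii).* By Step 4, a full burst has $K$ separated roots of core sites. Lemma 4.1 therefore applies, with $z_0$ the origin of the given burst if that burst is full. Measured from $z+M$, all long sites are targets or $\rho$. The $K$ roots are $0$, $2\rho$ and one point in each remaining lane.

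For any point $\phi$ and any $e\in\{0,\rho,2\rho\}$, property (P2) and reduction modulo $\rho$ show that neither $\phi-e-d$ nor $\phi+2d-2\rho$ lies in $\mathcal W$. By the first fact and (4.3), a short site at $e+d$ has value below $K\mu$, while $e$ is large. Such a site is neither large nor in the core. Hence $e+2d$ is not short, and $2\rho$ is itself in the core. By the second fact and (4.3), no $\phi+2d$ is then short. This proves (iii). ∎

### 4.2. The inequalities of a computation

Let $\sigma_0,\dots,\sigma_{N+1}$ be states, each preceding the next, with $\sigma_0$ the start state and $\sigma_{N+1}$ a test state. Let $a_2,\dots,a_N$ be their letters. Every word arises in this way.

Let *generation* $g$ occupy the carriers and active points of $\sigma_g$, translated by $gM$. Write $y_i^g$ for its values at the carriers and $u^g\in\mathbb R^7$ for those at the active points. Put $u^0=0$ and $U_g=\sum_ju_j^g$. If there are no other sites, (P2) and (P3) show that the conditions $L_t>0$ for generation $g+1$ are
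$$(A+w)y_i^g>w\sum_jy_j^g+e_i^g\quad(0\le g\le N),\qquad hu^{g+1}>\Big(\sum_jy_j^g+U_g\Big)\mathbf 1+F^g\quad(0\le g<N). \tag{4.4}$$
Here $F^0=y_0^0f$ and $F^g=\xi P_{a_{g+1}}u^g$ for $g\geq1$, while
$$e_0^g=wU_g,\qquad e_1^g=wU_g+\delta y_0^{g+1},\qquad e_i^g=U_g\quad(i\ge2).$$
For $g=N$, lane $i_{\sigma_{N+1}}$ has the extra term $\gamma y_0^N+\xi(U_N-u_1^N)$. For $g=N$ we also omit the term $\delta y_0^{N+1}$, which can be made arbitrarily small.

Put $V_g=\sum_jy_j^g+U_g$. Lane $0$ gives $y_0^g>\zeta V_g$. Summing over the lanes, we find that (4.4) implies
$$\begin{aligned}\kappa V_g&>K_*U_g+\delta\zeta V_{g+1}\quad(g<N),&\qquad hu^1&>V_0(\mathbf 1+\zeta f),\\ \kappa V_N&>K_*U_N+\gamma\zeta V_N+\xi(U_N-u_1^N),&hu^{g+1}&>V_g\mathbf 1+\xi P_{a_{g+1}}u^g\quad(1\le g<N).\end{aligned} \tag{4.5}$$

Define a *reference vector* by $\bar V_0=v$, $\bar V_g=\Theta^g$ and $\bar u^g=\kappa^2\Theta^gx^g$ for $g\ge1$, where
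$$x^g=\frac{\mathbf 1}7+\left(\frac{\xi\kappa^2}{7+\xi\kappa^2}\right)^g\left(P_{a_g}\cdots P_{a_2}\pi-\frac{\mathbf 1}7\right).$$
Such mixing with the uniform vector is a standard device for probabilistic automata; see Rote (2025, Section 2.6). Substitution shows that the reference vector gives equality throughout (4.5), except in the inequality for $V_N$. There, the left side minus the right side is
$$\xi\kappa^2\Theta^N\,(x_1^N-1/7). \tag{4.6}$$
This is positive exactly when $a_2\dots a_N$ witnesses the acceptance of $\pi$.

Say that a state $\tau$ *occurs* in lane $i\ge2$ of a full burst if $\phi_{\tau,i}$, measured from the origin, is a site.

**Lemma 4.3.** *If the final state occurs in a full burst of some path, then $\pi$ is accepted.*

*Proof.* Suppose $\tau$ occurs in lane $i$. By Lemmas 4.2(iii) and 4.1(a), each $s_j-z$ with $j\ne i$ is a carrier of a predecessor of $\tau$. Two states occurring in the same burst thus have a common predecessor, and hence the same tail.

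If $\tau$ is not the first state, then $s_0=z$. The previous burst is then full, with origin $z$, and predecessors of $\tau$ occur there in all lanes $j\ge2$ other than $i$. They share both head and tail, so they are a single state. If $\tau$ occurs in two lanes, all carriers of this predecessor are sites.

Going back from the final state, the buffer state occurs in at least two lanes, so a test state occurs in all lanes $i\geq 2$. Continuing, we obtain states $\sigma_0,\dots,\sigma_{N+1}$ as above. After a translation, consecutive bursts contain the generations $0,\dots,N+1$, and those with $g\ge1$ are full with origin $gM$.

It remains to account for additional sites. By Lemma 4.2(iii), no target of a full burst has a site $d$ steps before it. The only additional sites that can contribute positively to generation $g+1$ therefore lie in $gM+[0,W+\rho]$. Let $J_g$ be their mass.

None of these sites is a carrier of a predecessor of $\sigma_{g+1}$. For $g=0$, the predecessor is unique. For $g\ge1$, no second predecessor can occur in the burst, and all predecessors have the same carriers in lanes $0$ and $1$. By Lemma 3.1(b) and (3.1), the weights from such a site to the $K$ targets of generation $g+1$ sum to at most $\kappa-(1-w)\le-1/(4K)$.

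The additional sites thus contribute at most $-J_g/(4K)$ to the summed inequality, and at most $AJ_g$ to any single one. Since $2K\kappa\le1/(4K)$ and $2Kw\ge A$, both $y_0^g>\zeta V_g$ and (4.5) remain valid with
$$V_g=\sum_jy_j^g+U_g-2KJ_g.$$
The summed inequalities also give $V_g>0$.

Each variable $V_g$ or $u_i^g$ is on the left of exactly one inequality of (4.5), and all right sides have nonnegative coefficients. Choose the variable with the smallest ratio $r>0$ to its reference value. In its inequality, the left side equals $r$ times the reference left side, and the right side is at least $r$ times the reference right side. The reference vector must therefore satisfy this inequality strictly. Hence (4.6) is positive. ∎

### 4.3. Survival and termination

**Lemma 4.4.** *Suppose $\pi$ is not accepted, and put $c_0=\eta/(4Bp)$. For every path and every site $s$, there is $t>s$ with $\max\{Y_t,L_t\}\ge c_0Y_s$.*

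*Proof.* Let $T$, $\mu$ and $\ell$ belong to the burst of $s$, so that $Y_s\le\mu$. We first find $t'\in[T-3R,T+R]$ with $\ell(t')\ge\eta$.

If the burst is full, Lemmas 4.2 and 4.3 show that each core site is a source linked to the rescue targets of all other lanes. Its weight to the rescue target of its own lane is $A$. The values of $\ell$ at the $K$ rescue targets therefore sum to $\kappa=K\eta$.

If the burst is not full, a greedy choice covers its core by at most $K-1$ intervals $[t',t'+\rho]$. By Lemma 4.2(i), we may take every $t'$ in $[s_{\min},s_{\min}+R]$, where $s_{\min}$ is the first core site. All weights from the core to these $t'$ are at least $-1-\xi$. By (3.1), the values $\ell(t')$ sum to at least $1/4$.

In either case, Lemma 4.2(ii) gives, for $t=t'+M$,
$$L_t\ge\frac{\eta\mu}2-B\sum_{T<r<t}Y_r.$$
So either $L_t\ge\eta\mu/4$, or some $Y_r$ in the sum is at least $c_0\mu$. ∎

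**Lemma 4.5.** *If $\pi$ is accepted, there is a terminating path.*

*Proof.* Choose states for which (4.6) is positive. The system (4.4) has the form $\mathbf y>\mathcal N\mathbf y$ with $\mathcal N\ge0$. This matrix is irreducible: each $y_i^g$ depends on its whole generation, $y_1^g$ on $y_0^{g+1}$, and $u^{g+1}$ on $y^g$.

Take $u^g=\bar u^g$. Choose $y^g$ with sum $\bar V_g-\sum_j\bar u_j^g$ so that (4.4) is an equality in every lane except lane $1$. The slack in lane $1$ is then zero for $g<N$, and equals (4.6) for $g=N$. By Result A.3, the system (4.4) has a positive solution, which we use for generations $0,\dots,N$.

Append the test, buffer and final generations. Give each a constant value on its carriers, sufficiently small compared with the generation before. Since (4.4) is strict and $\kappa>0$, we have $L_t>0$ at all their sites.

Next we build backwards from generation $0$. Its set of positions $\mathcal S_0$ contains $\rho$ and $2\rho$, so it has no $K$ separated elements. Given such a set $\mathcal S_{-k}$, cover it greedily by at most $K-1$ intervals $[t,t+\rho]$. Let $\mathcal S_{-k-1}$ consist of the numbers $\min\{t+\rho,\max\mathcal S_{-k}\}$. By (3.1), a sufficiently large constant value on $\mathcal S_{-k-1}-(k+1)M$ makes $L_t>0$ on $\mathcal S_{-k}-kM$. The diameters decrease until a single site remains, and we obtain a path.

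It remains to check termination. Let $\psi_j$ be the carriers of the buffer or the final state. By (3.1) and Lemma 3.1(a), $\sum_jS(t-\psi_j)<0$ unless $t$ is a target linked to the $\psi_j$ of all other lanes. For the final state there is no such target. For the buffer state these are rescue targets and final points, and the corresponding times are not later than the last site $T$ of the path.

When only part of a generation is within lag $p$, all its weights are $-B$. The buffer generation thus contributes at most $0$ to $L_t$ for $t>T$, and a negative amount for $T<t\le T+W$. On this range it outweighs the final generation, if the latter is small enough. For $T+W<t\le T+p$, the final generation contributes a negative amount itself. Hence the path is terminating. ∎

We now transfer these two alternatives to the count process.

## 5. Ergodicity and transience of the count process

Let $\alpha_i=\Lambda^i\omega_i$ with $\Lambda\ge1$. Multiplying $Y_t$ by $\Lambda^t$ turns the weights $\omega_i$ into $\alpha_i$ and preserves the sign of every $L_t$. Write $|\cdot|$ for the $\ell^1$ norm.

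**Lemma 5.1.** *If $\pi$ is accepted, the chain is geometrically ergodic, and its invariant law has a finite moment of some positive order.*

*Proof.* Consider the homogeneous recursion
$$H_t=G_t\Big(\sum_i\alpha_iH_{t-i}\Big)^+,$$
with state $\mathbf H_t\in[0,\infty)^p$. Rescale the path of Lemma 4.5 so that it starts at time $0$ from $\mathbf e=(1,0,\dots,0)$, and let $T$ be its last site. It is generated by suitable values $G_t\ge0$, taken to be zero away from its sites.

The last $p$ inputs are strictly negative, and the gamma law has support $[0,\infty)$. By continuity, $\mathbf H_{T+p}=0$ with positive probability from every state in some neighbourhood of $\mathbf e$. By homogeneity, the same holds on the cone over this neighbourhood.

From any other state, either the next $p$ inputs are all nonpositive, or there is a first positive one. In the first case the state becomes $0$. In the second, a large value of $G_t$ moves it into the cone. With $T_1=T+2p$, we thus have $P_y(\mathbf H_{T_1}=0)>0$ for all $y$.

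For $0<\theta<1$, the function $\Phi_\theta(y)=E_y|\mathbf H_{T_1}|^\theta$ is continuous on the simplex $|y|=1$. It tends to $P_y(\mathbf H_{T_1}\ne0)<1$ as $\theta\downarrow0$. By Jensen's inequality, the open sets $\{\Phi_\theta<1\}$ increase as $\theta$ decreases. Compactness gives a $\theta$ with $\max\Phi_\theta<1$.

Now let the initial state $x$ of the count chain satisfy $|x|\to\infty$ and $x/|x|\to y$. The Poisson law of large numbers and the bound $|sp(u)-u^+|\le c\ln2$ show, by induction on time, that $\mathbf X_{T_1}/|x|$ converges in law to $\mathbf H_{T_1}$. Its first moments are bounded, so its moments of order $\theta$ converge. Hence, for some $\varrho<1$,
$$E_x|\mathbf X_{T_1}|^\theta\le\varrho|x|^\theta$$
outside a finite set. Result A.2 applies to the $T_1$-step chain, and its conclusions pass to the original chain. ∎

**Lemma 5.2.** *For every $n_0>0$ there is an integer $\Lambda$ such that the chain is transient whenever $\pi$ is not accepted, $n\ge n_0$, $c>0$ and $\alpha_0\in\mathbb R$.*

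*Proof.* Let $\nu=\min\{n_0,1\}/2$. The moments $E[G_t^{-\nu}]=n^\nu\Gamma(n-\nu)/\Gamma(n)$ are bounded by some $C_0$ for $n\ge n_0$. A Poisson variable $X$ with mean $m$ has point probabilities at most $\min\{1,m^{-1/2}\}$, and $E[(1+X)^{-1}]\le1/m$. Consequently,
$$\max_kP(X_t=k\mid\mathscr F_{t-1})\le C_0\lambda_t^{-\nu},\qquad E[(1+X_t)^{-\nu}\mid\mathscr F_{t-1}]\le C_0\lambda_t^{-\nu}. \tag{5.1}$$

Put $r_t=\max\{1,\lambda_t/(1+X_t)\}$ and $\Pi_t=r_1\cdots r_t$, so that $E[\Pi_t^\nu]\le(1+C_0)^t$. Define $D$ by $D^\nu=2(1+C_0)$, and take an integer $\Lambda\ge8D/c_0$.

Start the chain with $X_{-M}=1$, $X_0=m_0$ and all other initial values zero. Let $q_t=(t+t_0)^2$ and $\beta=3/\nu$. Below, $C$ denotes constants that do not depend on $t$, $t_0$ or $m_0$.

*Step 1: exceptional events.* For $t\ge1$, consider the events

- (E1) $X_t>q_t\lambda_t$;
- (E2) $\Pi_t>q_tD^t$;
- (E3) $Z_t<-q_t$ and $X_t>0$;
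- (E4) $t>p$, $|Z_t|\le q_t$, and $\lambda_{t-i}\ge q_t^{\beta^i}$ for some $i$ with $\alpha_i\ne0$.

By Markov's inequality, the first three have probabilities at most $1/q_t$, $q_t^{-\nu}2^{-t}$ and $sp(\alpha_0-q_t)$, respectively.

For (E4), split according to the smallest such $i$. Outside an event of probability at most $p/q_t$, we have $X_{t-j}\le q_t^{\beta^{i-1}+1}$ for all $j<i$ with $\alpha_j\ne0$. The condition $|Z_t|\le q_t$ then confines $X_{t-i}$ to an $\mathscr F_{t-i-1}$-measurable set of at most $Cq_t^{\beta^{i-1}+1}$ integers. By (5.1), this has probability at most
$$Cq_t^{\beta^{i-1}+1-\nu\beta^i}\le C/q_t.$$

All these bounds are summable in $t$, and their sum tends to $0$ as $t_0\to\infty$. Also, with probability at least $(1+sp(\alpha_0)/n)^{-np}$,
$$X_t>0\ \Longrightarrow\ Z_t>0 \tag{5.2}$$
for $1\le t\le p$. Fix $t_0$ so large that, for every $m_0$, there is positive probability that (5.2) holds for $t\le p$ and no exceptional event ever occurs. We work on this event.

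*Step 2: growth.* Set
$$m_s=m_0(c_0\Lambda/4)^s/\Pi_s\ \ge\ m_02^s/q_s .$$
For large $m_0$, all $m_s$ exceed $1+|\alpha_0|$. Let $t>p$, and assume (5.2) at all times before $t$. The sequence $\Lambda^{-s}X_s$, cut off after time $t-1$, is then a path.

Suppose $0\le s'<t$ and $X_{s'}\ge m_{s'}$, as holds for $s'=0$. Lemma 4.4 gives $s>s'$ such that, for the truncated sequence,
$$\max\{X_s,Z_s\}\ge c_0\Lambda^{s-s'}X_{s'}\ge4m_0(c_0\Lambda/4)^s/\Pi_{s'}.$$
If $s<t$, the right side is at least $4r_sm_s$. Since $\lambda_s\ge Z_s-|\alpha_0|$ and $1+X_s\ge\lambda_s/r_s$, it follows that $X_s\ge m_s$.

Iterate until $s\ge t$. The truncated $Z_s$ is then at least $m_t$, which shows that
$$\max_{t-p\le s<t}X_s\ge m_02^t/(Cq_t). \tag{5.3}$$

*Step 3: continuation of (5.2).* Since (E1) fails and all positive coefficients have lags at most $M$, for $1\le s<t$ we have
$$X_s/q_t\le\lambda_s\le C\Big(1+\max_{s-M\le s'<s}X_{s'}\Big).$$
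Start at a maximizer in (5.3). As long as $t-s\le W$, use this inequality to move to an earlier time. Because $W+M\le p$, after at most $W$ moves we reach a lag $i\in(W,p]$ with
$$\lambda_{t-i}\ge m_02^t/(Cq_t)^{W+2}\ge q_t^{\beta^p},$$
provided $m_0$ is large enough, independently of $t$.

At this lag $\alpha_i\ne0$. Since (E4) fails, $|Z_t|>q_t$. Since (E3) fails, (5.2) holds at time $t$.

By induction, (5.3) holds for all $t>p$. Thus $|\mathbf X_t|\to\infty$ with positive probability, and the irreducible chain is transient. ∎

## 6. Conclusion

Sufficient conditions for stationarity of the sp NB-INGARCH model can be sharpened, but no algorithm captures the exact region at all orders. The obstruction is present at one fixed order, with no feedback from past conditional means, for every dispersion parameter, and with only seven free coefficients.

The order in our construction is enormous, and we have not tried to reduce it. The result concerns strict stationarity. It does not assert that the smaller regions of finite mean or finite variance are undecidable. That question remains open, as does the smallest order at which undecidability appears.

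## References

Andrews, D. K. and Balakrishna, N. (2025). Softplus and neural architectures for enhanced negative binomial INGARCH modeling. arXiv:2501.10655.

Baeumer, B. and Kresin, C. (2026). Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

Blondel, V. D., Bournez, O., Koiran, P. and Tsitsiklis, J. N. (2001). The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences*, 62:442–462.

Costa, M., Maillard, P. and Muraro, A. (2023). (Almost) complete characterization of stability of a discrete-time Hawkes process with inhibition and memory of length two. arXiv:2305.08498.

Costa, M., Maillard, P. and Muraro, A. (2024). Stability of discrete-time Hawkes process with inhibition: towards a general condition. arXiv:2409.01660.

Gamarnik, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27:272–293.

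Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

Maass, W. and Sontag, E. D. (1999). Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 11:771–782.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press.

Rote, G. (2025). Probabilistic finite automaton emptiness is undecidable for a fixed automaton. *MFCS 2025*, LIPIcs 345, article 86. Full version, whose numbering is used here: arXiv:2412.05198.

Seneta, E. (1981). *Non-negative Matrices and Markov Chains*, 2nd edition. Springer.

Tsitsiklis, J. N. and Blondel, V. D. (1997). The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Mathematics of Control, Signals, and Systems*, 10:31–40.

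Weiß, C. H., Zhu, F. and Hoshiyar, A. (2022). Softplus INGARCH models. *Statistica Sinica*, 32:1099–1120.

Zhu, F. (2011). A negative binomial integer-valued GARCH model. *Journal of Time Series Analysis*, 32:54–67.

## Appendix A. Results used from the literature

**Result A.1** (Rote, 2025, Theorem 1(b), transposed). There are six fixed doubly stochastic matrices $P_1,\dots,P_6\in\mathbb Q^{7\times7}$ for which the following problem is undecidable. Given a rational probability vector $\pi$, is there a word $a_1\dots a_k$ such that the first coordinate of $P_{a_k}\cdots P_{a_1}\pi$ exceeds $1/7$?

Allowing the empty word does not affect this, since nonempty words for $\pi$ correspond to arbitrary words for the six vectors $P_a\pi$.

**Result A.2** (Meyn and Tweedie, 2009, Theorem 15.0.1). Consider an irreducible aperiodic chain on a countable set, with transition operator $Q$. Suppose that a finite function $V\ge1$ satisfies $QV\le\varrho V+b\mathbf 1_F$, where $\varrho<1$, $b<\infty$ and $F$ is a finite set. Then the chain is geometrically ergodic, and $V$ is integrable under its unique invariant law.

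**Result A.3** (Seneta, 1981, Theorems 1.5 and 1.6). Let $\mathcal N$ be an irreducible nonnegative matrix. If a positive vector $\mathbf y$ satisfies $\mathcal N\mathbf y\le\mathbf y$ and $\mathcal N\mathbf y\ne\mathbf y$, then the spectral radius of $\mathcal N$ is less than $1$. Its positive Perron eigenvector $\mathbf y^*$ therefore satisfies $\mathcal N\mathbf y^*<\mathbf y^*$ in every coordinate.
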